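# Portfolio rebalancing without forecasts: dimension-free competitive ratios for a fixed covariance matrix

Claude

*Autonomous unpublished manuscript*

We study repeated mean-variance rebalancing toward a target that moves arbitrarily and is revealed one date at a time. The covariance matrix and the cost function are known and constant, the target is unaffected by trading, and there are no position limits. We compare the investor's total tracking and trading cost with the smallest cost attainable in hindsight. For power-law transaction costs with exponents above one, we give a rule that loses only a constant factor. The constant depends on the range of the exponents, and not on the number of assets, the covariance matrix or the horizon. For proportional costs, the best factor that can be guaranteed in all markets over $T$ dates is $(2+o(1))\ln T/\ln\ln T$. It is attained by solving a logarithmic number of one-period rebalancing problems per date. If the number of assets times the condition number of the cost-scaled covariance matrix is at most $N$, a factor $O(\ln N/\ln\ln N)$ is attainable under proportional costs over all horizons, and this order is also optimal.

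**Keywords:** Portfolio rebalancing; Transaction costs; Price impact; Competitive analysis

**JEL Classification:** G11, C61

## 1. Introduction

A portfolio is rebalanced many times, and each trade is made before the next change in the target is known. Correcting a deviation wastes money if the deviation was about to disappear. Tolerating it is expensive if it persists. With correlated assets the investor must also choose what to trade, and a substitute that removes most of today's tracking error may have to be sold again later.

Liu (2019) analyzes a single such decision. He minimizes tracking variance plus proportional transaction costs, derives the no-trade region, and solves the problem for uncorrelated, equally correlated and one-factor returns. He closes by pointing to hierarchical covariance matrices, dynamic models and other cost functions. Simply repeating the one-period solution can be far from optimal: over $T$ dates it can cost $T/2$ times more than necessary, even with one asset (Section 2).

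The finance literature usually treats the dynamic problem by specifying a stochastic model (see, e.g. Leland 1999, Mei, DeMiguel and Nogales 2016). Quadratic costs then lead to explicit policies (Gârleanu and Pedersen 2013). With a moving target and several correlated assets, explicit solutions are rare for proportional costs (see Cai, Rosenbaum and Tankov 2017) and for the power-law costs found in execution data (Almgren et al. 2005). Such policies also depend on the model being right.

Competitive analysis needs no model. A rule is *$\alpha$-competitive* if, on every target path, it costs at most $\alpha$ times the optimum in hindsight. Rebalancing with proportional costs is a case of convex function chasing, for which ratio 2 is attainable in one dimension (Bansal et al. 2015) and ratio $O(n)$ in $n$ dimensions (Sellke 2020). For Euclidean trading costs and losses with condition number $\kappa$, Argue, Gupta and Guruganesh (2020) obtain $O(\sqrt\kappa)$, which gives $O(\sqrt{n\kappa})$ in our problem. They also prove a lower bound of order $\kappa^{1/3}$ for general losses. He et al. (2026) continue this line of work. For squared Euclidean trading costs, Goel et al. (2019) obtain dimension-free ratios that grow as the curvature of the loss decreases.

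These guarantees deteriorate in large portfolios of close substitutes. We show that the deterioration almost disappears when one uses a feature of Liu's problem: the same quadratic form measures tracking error on every date.

**Our contributions.** All results concern the model of Section 2, which has a fixed covariance matrix, a fixed cost function, an exogenous target and no position limits. They hold with and without cash.

Our first contribution is a constant-competitive rule for power-law costs with exponents above one (Theorem 3.1). This covers square-root price impact, asset-specific exponents and impact on baskets. The constant depends only on the range of the exponents. To our knowledge, no such bound was known for non-quadratic costs and arbitrary covariance matrices.

Our second contribution is to determine the optimal ratio for proportional costs, including its leading constant. It is $(2+o(1))\ln T/\ln\ln T$ (Theorems 4.1 and 4.2). The rule is built from Liu's one-period problem. The matching lower bound uses a hierarchical covariance matrix.

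Our third contribution is a bound for proportional costs that does not depend on the horizon (Theorem 5.1). It replaces $O(\sqrt{n\kappa})$ by $O(\ln(n\kappa)/\ln\ln(n\kappa))$, which is the best possible order in terms of $n\kappa$.

These results also apply to every stochastic model of the target. Taking expectations shows that each rule is within the same factor of the optimal policy for the true model, although the rule never uses that model.

Section 2 sets up the problem. Section 3 treats power-law costs, Section 4 proportional costs, and Section 5 unlimited horizons. Section 6 concludes. The proofs are in the appendix.

## 2. A model-free approach to portfolio rebalancing

There are $n$ risky assets and dates $t=1,\dots,T$. We use the following variables.

| Variable | Meaning |
|---|---|
| $x_t$ | cumulative trades through date $t$, with $x_0=0$ |
| $y_t$ | cumulative trades that would put the portfolio on target at date $t$ |
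| $V$ | the positive definite covariance matrix |
| $k>0$ | the risk parameter of Liu (2019) |
| $tc_i>0$ | the proportional cost of trading asset $i$ |
| $\kappa$ | the condition number of the matrix $(V_{ij}/(tc_i\,tc_j))$ |

The path $y$ includes target revisions and any drift of the holdings that is modeled as independent of past trades. Both $x_t$ and $y_t$ lie in a subspace $\mathcal X$. When cash is available, $\mathcal X=\mathbb R^n$. When it is not, $\mathcal X$ consists of the vectors whose entries sum to zero. All minimizations below are over $\mathcal X$.

Write
$$\langle u,v\rangle=u^\top Vv/k,\qquad |u|^2=\langle u,u\rangle,\qquad \|u\|=\sum_i tc_i|u_i|.$$
For paths, $\langle\cdot,\cdot\rangle$, $|\cdot|_2^2$ and $\|\cdot\|_1$ denote the sums of these quantities over dates. With trading cost function $c$, the total cost is
$$J(x)=\sum_{t=1}^T\Big(\tfrac12|x_t-y_t|^2+c(x_t-x_{t-1})\Big),\qquad \mathrm{OPT}=\min_xJ(x).\tag{1}$$
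Liu's problem is the case $T=1$, $c(u)=\|u\|$.

A *rule* knows $V$, $k$, $c$ and $T$, and chooses $x_t$ from $y_1,\dots,y_t$. It is $\alpha$-competitive if $J(x)\le\alpha\,\mathrm{OPT}$ for every $y$.

For example, take $n=V=k=tc_1=1$ and $y_t=1$ for all $t$. The portfolio lies in the one-period no-trade region, so repeating the one-period solution costs $T/2$. Trading to the target at once costs 1.

### 2.1. Moving averages

A *filter* is a map $(Gx)_t=\sum_{s=0}^{t-1}g_sx_{t-s}$ with real weights. Filters use no future data and commute with each other. The *mass* $[G]=\sum_{s<T}|g_s|$ is submultiplicative. It bounds the operator norm of $G$ in $\|\cdot\|_1$, in $|\cdot|_2$ and in every scalar $\ell^q$ norm. By the geometric series,
$$[I-P]\le\delta<1\quad\Longrightarrow\quad P^{-1}\text{ is a filter and }[P^{-1}]\le(1-\delta)^{-1}.\tag{2}$$

Let $(\Delta x)_t=x_t-x_{t-1}$, with all paths equal to zero before date 1. For $\tau\ge0$, the exponential moving average $E(\tau)=(I+\tau\Delta)^{-1}$ has weights $\tau^s/(1+\tau)^{s+1}$. Hence
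$$I-E(\tau)=\tau\Delta E(\tau),\qquad [E(\tau)]\le\min\Big(1,\frac{T}{1+\tau}\Big),\qquad[\Delta E(\tau)]\le\frac2{1+\tau}.\tag{3}$$

Our rules use moving averages to divide the motion of the target by time scale. Each scale is assigned to a sub-portfolio, which we call a *sleeve*. Within one sleeve the duration of a deviation is roughly known, so a one-period problem can decide whether it is worth trading. The filters act only on time, which is why $n$ and $V$ do not enter the estimates.

## 3. Power-law costs

In this section,
$$c(u)=\sum_l|\gamma_l^\top u|^{q_l},\qquad 1<q_-\le q_l\le q_+<\infty,\tag{4}$$
for any finite family of vectors $\gamma_l$. Square-root impact on individual assets corresponds to multiples of the coordinate vectors with $q_l=3/2$.

Define the rational functions
$$L(\zeta)=\frac{1+5\zeta+10\zeta^2}{(1+\zeta)^5},\qquad F(\zeta)=\frac{\zeta}{(1+\zeta)^3},\qquad G(\zeta)=\frac{L(\zeta)-L(2\zeta)}{F(\zeta)}.$$
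The sleeves are indexed by $j=-3,\dots,\lceil\log_2T\rceil+1$. Put $F_j=F(2^j\Delta)$, $G_j=G(2^j\Delta)$ and $P=\sum_jG_jF_j$. The appendix shows that $P$ is invertible.

**Algorithm 1.** On each date $t$:

1. Compute the current values of the signals $s_j=F_j\Delta P^{-1}y$.
2. Choose the vectors $u_{j,t}$ jointly to minimize the convex function
$$\Phi_t(u)=\frac12\sum_j4^j|s_{j,t}-u_{j,t}|^2+\sum_l\Big(\sum_j(\gamma_l^\top u_{j,t})^2\Big)^{q_l/2}.\tag{5}$$
3. Trade $(\Delta x)_t=\sum_j(G_ju_j)_t$.

**THEOREM 3.1** *There is a constant $K$, depending only on $q_-$ and $q_+$, with the following properties.*

*(a) For the costs (4), Algorithm 1 is $K$-competitive for all $n$, $V$, $k$, $(\gamma_l)$ and $T$.*

*(b) If $\|u\|$ is added to (4) and $\sum_j\|u_{j,t}\|$ is added to (5), the algorithm is $K(1+\ln T)$-competitive.*

The second term of (5) charges for the root of the sum of squares of the sleeve trades. For exponents above one, Littlewood–Paley theory shows that this is the right way to combine trades on different time scales. That theory fails at exponent one, and the next section shows that a constant ratio is then impossible.

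## 4. Proportional costs

From now on, $c(u)=\|u\|$.

### 4.1. A rule built from one-period problems

Fix a real number $b\ge2$ and an integer $m\ge1$. Put $\tau_j=b^j$ for $j\ge1$ and $\tau_j=0$ for $j\le0$. Write $E_j=E(\tau_j)$. For the sleeves $j=0,\dots,m-1$, define
$$d_j=\tau_{j+1}-\tau_j,\qquad w_j=4d_j^2,\qquad Q_j=E_jE_{j+1}^{-1}=I+d_j\Delta E_j.$$
Let $\omega_{j,s}$ be the weights of $Q_j$, so that $\omega_{j,0}=(1+\tau_{j+1})/(1+\tau_j)>0$. In this section,
$$P=\sum_{j=0}^{m-1}(I-E_{j+3})(E_j-E_{j+1})E_{j-2}.$$

**Algorithm 2.** On each date $t$:

1. Compute the current values of the signals $s_j=E_jE_{j-2}\Delta P^{-1}y$.
2. For each sleeve, put $v=s_{j,t}-\sum_{s=1}^{t-1}\omega_{j,s}r_{j,t-s}$, and set
$$u_{j,t}=\arg\min_u\Big\{\frac{w_j}{2\omega_{j,0}}|v-u|^2+\|u\|\Big\},\qquad r_{j,t}=\frac{v-u_{j,t}}{\omega_{j,0}}.\tag{6}$$
3. Hold $x_t=\sum_jd_j\big((I-E_{j+3})E_{j+1}u_j\big)_t$.

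Problem (6) is Liu's one-period problem with the same covariance matrix and costs and a different value of $k$. His solutions therefore apply whenever $V$ has one of the forms he treats. In general, (6) is a convex quadratic program.

**THEOREM 4.1** *Suppose that $\delta=5m/b^2+T/b^m<1$. Then $P$ is invertible, and for every target path $y$ and every comparison path $z$, Algorithm 2 satisfies*
$$J(x)\le\frac{2(1+b^{-2})}{(1-\delta)^2}\Big(m\|\Delta z\|_1+18b\,|y-z|_2^2\Big).\tag{7}$$

To balance the two terms, take $b=m/36$, where $m$ is the least integer with $m\ge14000$ and $(m/36)^{m-1}\ge T$. Then $\delta\le6516/m<1/2$, and $m\sim\ln T/\ln\ln T$. Algorithm 2 is thus $\alpha(T)$-competitive, where
$$\alpha(T)=\frac{2(1+b^{-2})\,m}{(1-\delta)^2}=(2+o(1))\frac{\ln T}{\ln\ln T}.\tag{8}$$

### 4.2. A matching lower bound

**THEOREM 4.2** *For all sufficiently large $N$ and all $T\ge N$, there are a market with $n\kappa\le N$ and a random target path such that every rule satisfies*
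$$\mathbb E\,J(x)\ge(2-o(1))\frac{\ln N}{\ln\ln N}\;\mathbb E\,\mathrm{OPT},$$
*where $\mathrm{OPT}>0$ and $o(1)\to0$ as $N\to\infty$. This holds with or without cash, even if the rule is randomized and knows the distribution of the target.*

*Consequently, the best competitive ratio that can be guaranteed over $T$ dates in all markets with proportional costs is $(2+o(1))\ln T/\ln\ln T$.*

In the example, assets are grouped into sectors, sectors are divided into industries, and so on. The target first overweights a sector, much later an industry within it, and eventually a single asset. In hindsight it is enough to buy that asset once. An investor who does not know the asset must sell and repurchase almost the whole position at every level. The sale and the repurchase account for the constant 2.

## 5. Unlimited horizons

The markets in Theorem 4.2 become more complex as $N$ grows. In a given market only a bounded range of time scales matters at any moment, although that range moves with the size of the deviations. The next rule locates the range and runs Algorithm 2 on it.

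Let $N\ge\max(n\kappa,16)$ be an integer. Comparing both norms with the Euclidean norm of $(tc_iu_i)_i$ gives a number $\lambda>0$ with $\lambda|u|\le\|u\|\le\lambda\sqrt N|u|$. Divide positions by $\lambda$ and total costs by $\lambda^2$. This replaces $\|\cdot\|$ by $\|\cdot\|/\lambda$, so we may assume that
$$|u|\le\|u\|\le\sqrt N\,|u|.\tag{9}$$

**Algorithm 3.** Time is divided into epochs. Each epoch has an *anchor* $a$, and the first anchor is 0. Number the dates of the current epoch $1,2,\dots$. Let $h(t)$ be the optimal cost in hindsight of its first $t$ dates, starting from $a$.

1. While $t\,h(t)\le1$, hold $a$. Let $t_0$ be the first date on which this inequality fails.
2. While $1<t\,h(t)\le N$, divide the epoch, from its start, into blocks of $s=\lceil t_0/N\rceil$ dates. Run Algorithm 2 on the averages of $y$ over the completed blocks, starting from $a$, with covariance matrix $sV$ and horizon $N^2$. If its positions are $\xi_1,\xi_2,\dots$, hold $\xi_{\lfloor t/s\rfloor}$.
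3. On the first date $\ell$ with $\ell\,h(\ell)>N$, hold the last position of the path attaining $h(\ell)$. End the epoch, and take $a'=\ell^{-1}\sum_{t\le\ell}y_t$ as the next anchor.

**THEOREM 5.1** *With proportional costs and $N\ge\max(n\kappa,16)$, Algorithm 3 does not use $T$, and on every horizon its competitive ratio is at most*
$$24\big(\alpha(N^2)+4\big)=O\Big(\frac{\ln N}{\ln\ln N}\Big).$$

Together, Theorems 4.1, 4.2 and 5.1 determine the optimal ratio over $T$ dates for markets with $n\kappa\le N$. It has order $\ln M/\ln\ln M$ as $M=\min(T,N)\to\infty$.

## 6. Concluding remarks

With a fixed covariance matrix, the cost of not knowing the future target can be bounded independently of the number of assets. It is a constant factor under power-law impact. Under proportional costs it grows at the rate $2\ln T/\ln\ln T$ in the worst case, and one-period solutions suffice to attain that rate.

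The results tolerate bounded misspecification. If the true risk and cost functions on every date lie within a factor $\rho$ of those used by the rule, each ratio increases by at most $\rho^2$. We do not cover unrestricted changes in the covariance matrix, long-only constraints or fixed fees. Our numerical constants are large, and (8) describes very long horizons. Sharper constants for practical horizons, and the optimal constant in Theorem 3.1, remain open.

## References

Almgren, R., Thum, C., Hauptmann, E. and Li, H., Direct estimation of equity market impact. *Risk*, 2005, **18**(7), 58–62.

Argue, C.J., Gupta, A. and Guruganesh, G., Dimension-free bounds for chasing convex functions. In *Proceedings of COLT*, 2020. arXiv:2005.14058.

Bansal, N., Gupta, A., Krishnaswamy, R., Pruhs, K., Schewior, K. and Stein, C., A 2-competitive algorithm for online convex optimization with switching costs. In *Proceedings of APPROX/RANDOM*, 2015.

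Borodin, A., Linial, N. and Saks, M.E., An optimal on-line algorithm for metrical task system. *J. ACM*, 1992, **39**(4), 745–763.

Cai, J., Rosenbaum, M. and Tankov, P., Asymptotic lower bounds for optimal tracking: A linear programming approach. *Ann. Appl. Probab.*, 2017, **27**(4), 2455–2514.

Cowling, M., Doust, I., McIntosh, A. and Yagi, A., Banach space operators with a bounded $H^\infty$ functional calculus. *J. Austral. Math. Soc. Ser. A*, 1996, **60**, 51–89.

Desoer, C.A. and Vidyasagar, M., *Feedback Systems: Input-Output Properties*, 1975 (Academic Press: New York).

Edwards, R.E. and Gaudry, G.I., *Littlewood–Paley and Multiplier Theory*, 1977 (Springer: Berlin).

Gârleanu, N. and Pedersen, L.H., Dynamic trading with predictable returns and transaction costs. *J. Finance*, 2013, **68**(6), 2309–2340.

Goel, G., Lin, Y., Sun, H. and Wierman, A., Beyond online balanced descent: An optimal algorithm for smoothed online optimization. In *Proceedings of NeurIPS*, 2019.

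He, L., Yang, S., Jiang, W. and Zhang, L., Optimal competitive ratios for chasing convex functions with quadratic growth, 2026. arXiv:2611.08078.

Leland, H.E., Optimal portfolio management with transactions costs and capital gains taxes. Technical Report, University of California, Berkeley, 1999.

Liu, D., Analytical solutions of optimal portfolio rebalancing. *Quant. Finance*, 2019, **19**(4), 683–697.

Mei, X., DeMiguel, V. and Nogales, F.J., Multiperiod portfolio optimization with multiple risky assets and general transaction costs. *J. Bank. Finance*, 2016, **69**, 108–120.

Sellke, M., Chasing convex bodies optimally. In *Proceedings of SODA*, 2020.

## Technical appendix

We extend paths by zero outside $\{1,\dots,T\}$ when taking Fourier transforms. The filter $\Delta$ has transfer function $p=1-e^{-i\theta}$, which satisfies
$$\operatorname{Re}p=|p|^2/2,\qquad|1+\tau p|\ge\max(1,\tau|p|)\quad(\tau\ge0).\tag{A1}$$
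Let $f$ be a real rational function with no pole in the closed right half-plane. Then $f(\Delta)$ has summable weights and transfer function $f(p)$. If a family of such functions satisfies $\sum_j|f_j(p)|^2\le B$ for all $\theta$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_j|f_j(\Delta)e|_2^2\le B|e|_2^2,\qquad\Big|\sum_jf_j(\Delta)e_j\Big|_2^2\le B\sum_j|e_j|_2^2.\tag{A2}$$

### Proof of Theorem 3.1

Call such a function $f$ *admissible* if it also vanishes at $0$ and at infinity. Then $\zeta f'(\zeta)$ is admissible too, and
$$|f(\zeta)|+|\zeta f'(\zeta)|\le K_f\min(|\zeta|,|\zeta|^{-1})\qquad(\operatorname{Re}\zeta\ge0).\tag{A3}$$
In particular, (A2) holds for $f_j(\zeta)=f(2^j\zeta)$, with $B$ depending only on $f$.

We need the following standard square-function estimates (compare Cowling et al. 1996).

**LEMMA A.1** *Let $f$ be admissible and $1<q<\infty$. For scalar sequences $a,a_j$ on $\mathbb Z$ and any finite set of integers $j$,*
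$$\Big\|\Big(\sum_j|f(2^j\Delta)a|^2\Big)^{1/2}\Big\|_{\ell^q}\le K\|a\|_{\ell^q},\qquad\Big\|\sum_jf(2^j\Delta)a_j\Big\|_{\ell^q}\le K\Big\|\Big(\sum_j|a_j|^2\Big)^{1/2}\Big\|_{\ell^q}.$$
*The constant depends only on $f$ and $q$, and is bounded for $q$ in compact subsets of $(1,\infty)$.*

*Proof.* We use the Marcinkiewicz multiplier theorem on $\mathbb Z$ (Edwards and Gaudry 1977, Chapter 8) in the following form. If $\mu$ is continuously differentiable and $|\mu(\theta)|+|\theta\mu'(\theta)|\le1$ for $0<|\theta|\le\pi$, then the convolution with transfer function $\mu$ is bounded on $\ell^q(\mathbb Z)$ by a constant depending only on $q$. By interpolation, the constant is locally bounded in $q$.

Since $|\theta p'/p|\le\pi/2$, (A3) shows that $\mu=\sum_j\pm f(2^jp)$ satisfies this condition up to a constant independent of the signs. Averaging the $q$th power of the resulting inequality over random signs and applying Khintchine's inequality gives the first estimate.

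The adjoint of each filter is its time reversal, so the first estimate also holds for the adjoints. Applying it with the conjugate exponent gives the second estimate by duality. ∎

**Step 1: the filters.** We have
$$1-L(\zeta)=\frac{10\zeta^3+5\zeta^4+\zeta^5}{(1+\zeta)^5}.$$
Thus $L(\zeta)-L(2\zeta)$ vanishes to order three at $0$ and at infinity. It follows that $G$ vanishes to order two at $0$ and to order one at infinity. Its poles lie at $-1$ and $-1/2$. Therefore $F$, $\zeta F$, $G$ and $G/\zeta$ are all admissible.

Let $S(v)=10v^3-15v^4+6v^5$. Direct expansion gives $L(\tau\Delta)=S(E(\tau))$ and $I-L(\tau\Delta)=S(I-E(\tau))$. The sum defining $P$ telescopes, so
$$I-P=S\big(I-E(1/8)\big)+S\big(E(\bar\tau)\big)\qquad\text{for some }\bar\tau\ge4T.$$
By (3), both arguments of $S$ have mass at most $1/4$. Since $10/4^3+15/4^4+6/4^5<1/4$, we get $[I-P]\le1/2$. Hence $[P^{-1}]\le2$.

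Below, $K$ denotes constants that depend only on $q_-$ and $q_+$.

**Step 2: the cost of the rule.** Since $\Delta y=\sum_jG_js_j$ and $\Delta$ is invertible on paths,
$$y-x=\sum_j(G/\zeta)(2^j\Delta)\,2^j(s_j-u_j).$$
By (A2), $|y-x|_2^2\le K\sum_j4^j|s_j-u_j|_2^2$. For each $l$, the second estimate of Lemma A.1 gives
$$\sum_t|\gamma_l^\top(\Delta x)_t|^{q_l}\le K\sum_t\Big(\sum_j(\gamma_l^\top u_{j,t})^2\Big)^{q_l/2}.$$
Adding these inequalities yields
$$J(x)\le K\sum_t\Phi_t(u).\tag{A4}$$

**Step 3: comparison with hindsight.** Let $z$ be any path. Put
$$\tilde z=P^{-1}z,\qquad\tilde e=P^{-1}(y-z),\qquad u'_j=F_j\Delta\tilde z.$$
The algorithm minimizes $\Phi_t$ separately on each date, so $\Phi_t(u)\le\Phi_t(u')$.

We have $2^j(s_j-u'_j)=(\zeta F)(2^j\Delta)\tilde e$. By (A2),
$$\sum_j4^j|s_j-u'_j|_2^2\le K|\tilde e|_2^2\le4K|y-z|_2^2.$$
By the first estimate of Lemma A.1,
$$\sum_t\Big(\sum_j(\gamma_l^\top u'_{j,t})^2\Big)^{q_l/2}\le K\sum_t|\gamma_l^\top(\Delta\tilde z)_t|^{q_l}\le2^{q_+}K\sum_t|\gamma_l^\top(\Delta z)_t|^{q_l}.$$
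Thus $\sum_t\Phi_t(u)\le KJ(z)$. Together with (A4), this proves (a).

For (b), partial fractions express $F_j$ and $G_j$ as fixed polynomials in $E(2^j)$ and $E(2^{j+1})$. Their masses are therefore bounded by an absolute constant. This gives $\|\Delta x\|_1\le K\sum_j\|u_j\|_1$, so (A4) still holds. It also gives $\|u'_j\|_1\le K\|\Delta z\|_1$ for each of the $\lceil\log_2T\rceil+5$ sleeves. Step 3 then yields $\sum_t\Phi_t(u)\le K(1+\ln T)J(z)$. ∎

### Proof of Theorem 4.1

For $b\ge2$ and $\sigma>0$,
$$\sum_{j\in\mathbb Z}\min\{1,(b^{j+3}\sigma)^2,(b^j\sigma)^{-2}\}\le6.\tag{A5}$$
Indeed, exactly three indices have $b^{-3}\le b^j\sigma<1$. The other terms form two geometric tails, each with sum at most $4/3$.

**Step 1: $P$ is invertible.** Put $B_j=E_j-E_{j+1}=d_j\Delta E_jE_{j+1}$. Since $\sum_{j=0}^{m-1}B_j=I-E_m$,
$$I-P=E_m+\sum_j\big((I-E_{j-2})B_j+E_{j+3}B_jE_{j-2}\big).$$
By (3), $[E_m]\le T/b^m$ and $[E_{j+3}B_j]\le d_j[\Delta E_{j+3}]\le2/b^2$. The term $(I-E_{j-2})B_j$ is zero for $j\le2$. For $j\ge3$ its mass is at most
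$$\tau_{j-2}\big([\Delta E_j]+[\Delta E_{j+1}]\big)\le3/b^2.$$
Hence $[I-P]\le\delta$, and (2) applies.

**Step 2: the cost of the rule.** By (3),
$$[d_j\Delta(I-E_{j+3})E_{j+1}]\le d_j[\Delta E_{j+1}]+d_j[\Delta E_{j+3}]\le2+2b^{-2}.$$
Thus $\|\Delta x\|_1\le2(1+b^{-2})\sum_j\|u_j\|_1$.

By (6), $u_j+Q_jr_j=s_j$. The definition of $P$ gives $y=\sum_jd_j(I-E_{j+3})E_{j+1}s_j$. Subtracting $x$ and using $E_{j+1}Q_j=E_j$, we obtain
$$y-x=\sum_j(I-E_{j+3})E_j\,d_jr_j.$$
By (A1), the squared modulus of the transfer function of $(I-E_{j+3})E_j$ is at most 1 for $j=0$. For $j\ge1$ it is at most the $j$th term of (A5) with $\sigma=|p|$. So (A2) holds with $B=7$, and $\frac12|y-x|_2^2\le\sum_jw_j|r_j|_2^2$. Therefore
$$J(x)\le2(1+b^{-2})\sum_j\Big(\|u_j\|_1+\frac{w_j}2|r_j|_2^2\Big).\tag{A6}$$

**Step 3: one sleeve.** We use a passivity argument of the kind familiar in feedback theory (Desoer and Vidyasagar 1975). The optimality condition of (6) says that $w_jr_{j,t}$ is a subgradient of $\|\cdot\|$ at $u_{j,t}$, with respect to $\langle\cdot,\cdot\rangle$ on $\mathcal X$. That is,
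$$w_j\langle r_{j,t},u_{j,t}\rangle=\|u_{j,t}\|,\qquad w_j\langle r_{j,t},v\rangle\le\|v\|\quad\text{for all }v\in\mathcal X.$$
Put $\tilde z=P^{-1}z$ and $\tilde e=P^{-1}(y-z)$. Then $u_j=E_jE_{j-2}\Delta(\tilde z+\tilde e)-Q_jr_j$, so
$$\|u_j\|_1\le\|\Delta\tilde z\|_1+w_j\langle r_j,\Delta E_jE_{j-2}\tilde e\rangle-w_j\langle r_j,Q_jr_j\rangle.\tag{A7}$$

Let $\psi_j=|p|/|1+\tau_jp|$ and $\chi_j=1/|1+\tau_{j-2}p|$. By (A1),
$$\operatorname{Re}\frac{p}{1+\tau_jp}=\Big(\tau_j+\frac12\Big)\psi_j^2.$$
Because $r_j$ vanishes outside the horizon, the inner products in (A7) equal the corresponding sums over $\mathbb Z$. Let $\hat r_j$ and $\hat e$ be the transforms of $r_j$ and $\tilde e$. Parseval's identity gives
$$\|u_j\|_1+\frac{w_j}2|r_j|_2^2\le\|\Delta\tilde z\|_1+w_j\int_{-\pi}^{\pi}\Big(\psi_j\chi_j|\hat r_j||\hat e|-\frac{1+d_j(2\tau_j+1)\psi_j^2}{2}|\hat r_j|^2\Big)\frac{d\theta}{2\pi}.$$
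Maximizing the integrand over $|\hat r_j|$ yields
$$\|u_j\|_1+\frac{w_j}2|r_j|_2^2\le\|\Delta\tilde z\|_1+\int_{-\pi}^{\pi}\mu_j|\hat e|^2\frac{d\theta}{2\pi},\qquad\mu_j=\frac{2d_j^2\psi_j^2\chi_j^2}{1+d_j(2\tau_j+1)\psi_j^2}.\tag{A8}$$

**Step 4: summing over sleeves.** For every $j$,
$$\mu_j\le\frac{2d_j}{2\tau_j+1}\chi_j^2\le2b\chi_j^2\le2b,\qquad\mu_j\le2d_j^2|p|^2.$$
For $j\ge3$, these bounds give
$$\mu_j\le2b\min\{1,(b^{j+1}|p|)^2,(b^{j-2}|p|)^{-2}\}.$$
By (A5), $\sum_j\mu_j\le2b(3+6)=18b$. The sum of (A8) over $j$ is therefore at most $m\|\Delta\tilde z\|_1+18b|\tilde e|_2^2$. Substituting in (A6) and using $[P^{-1}]\le(1-\delta)^{-1}$ proves (7). ∎

### Proof of Theorem 4.2

Hiding a randomly chosen good state is a classical device for online lower bounds (Borodin, Linial and Saks 1992). Here we realize it with a single fixed covariance matrix.

**The market.** For an integer $m\ge3$, put $A=\lceil\ln m\rceil$ and $\beta=mA^2$. Choose the largest $m$ with $(mA^4)^m\le N$. Then $m\sim\ln N/\ln\ln N$.

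Assume first that cash is available. The $n=A^m$ assets are the words of length $m$ in an alphabet of $A$ letters. A *group of level $j$* is the set of assets with a given prefix of length $j$. Write $x(g)=\sum_{i\in g}x_i$. Take $k=1$ and $tc_i=1$, and define $V$ by
$$|x|^2=\sum_{j=1}^mv_j\sum_{g\text{ of level }j}x(g)^2,\qquad v_j=A\beta^{1-j}.$$
The eigenvalues of $V$ lie between $v_m$ and $\sum_jv_jA^{m-j}\le nv_1$. Hence $\kappa\le n\beta^{m-1}$, and $(n+1)\kappa\le n^2\beta^m\le N$.

**The target.** Draw an asset uniformly at random, and let $g_1\supset\dots\supset g_m$ be its groups. For $j<m$, phase $j$ lasts $\beta^{j-1}$ dates. Phase $m$ takes the remaining dates, of which there are at least $\beta^{m-1}$. During phase $j$, the target spreads one unit equally over $g_j$.

**The cost in hindsight.** Buy one unit of the chosen asset on date 1 and hold it. During phase $j$, the deviation has zero sum on every group of level at most $j$. At a level $l>j$, its squared group sums add up to $1-A^{j-l}\le1$. Therefore
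$$\mathrm{OPT}\le1+\frac12\sum_{j<m}\beta^{j-1}\sum_{l>j}v_l\le1+\frac{mA}{\beta}=1+\frac1A.\tag{A9}$$

**The cost of a rule.** We may assume that the expected cost is finite. Let $\xi_j$ be the rule's position on the first date of phase $j$ with the smallest tracking error in that phase. Put
$$\eta_j=\max\{|\xi_j(g_j)-1|,\;|\xi_j(g_{j-1})-1|\},$$
omitting the second entry when $j=1$. Since $v_{j-1}\ge v_j$, the tracking cost of phase $j$ is at least $A\eta_j^2/2$.

For $j\ge2$, let $D=\xi_j-\xi_{j-1}$. Then
$$\|D\|\ge D(g_j)-D(g_{j-1}\setminus g_j)=2D(g_j)-D(g_{j-1})\ge2-2\xi_{j-1}(g_j)-3\eta_j-\eta_{j-1}.$$
Given the first $j-1$ phases and the rule's own randomness, $g_j$ is uniform among the $A$ subgroups of $g_{j-1}$. So $\mathbb E\,\xi_{j-1}(g_j)\le(1+\mathbb E\eta_{j-1})/A$. Since $A\ge2$,
$$\mathbb E\|D\|\ge2-2/A-3\,\mathbb E\eta_j-2\,\mathbb E\eta_{j-1}.$$
Add the trading and tracking costs, and use $A\eta^2/2-5\eta\ge-25/(2A)$. This gives
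$$\mathbb E\,J(x)\ge2(m-1)\Big(1-\frac1A\Big)-\frac{25m}{2A}=(2-o(1))m.$$
Together with (A9), this proves the lower bound when cash is available.

**Without cash.** Add one uncorrelated asset with cost $1/A$ and variance $v_m/A^2$, and let its target coordinate be $-1$. The value of $\kappa$ is unchanged, and we showed above that $(n+1)\kappa\le N$. The preceding lower bound still applies to the costs incurred on the original assets. The hindsight path sells one unit of the new asset on date 1, which adds $1/A$ to (A9).

The last assertion of the theorem follows by taking $N=T$ and using (8). ∎

### Proof of Theorem 5.1

Write $\alpha=\alpha(N^2)$. Within an epoch, $h(t)$ is nondecreasing. Let $h$ be its value on the last date of the epoch, which may be cut short by the horizon.

We charge each epoch as if the portfolio started at its anchor and, when the epoch is completed, finished at the next anchor. By the triangle inequality, this can only overstate the cost. Steps 1–3 show that each epoch is charged at most $(6\alpha+24)h$.

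**Step 1: waiting.** Suppose there are waiting dates. Let $t'$ be the last one, and let $z$ attain $h(t')$. By (9), $|z_t-a|\le\|z_t-a\|\le h(t')$. Hence
$$\frac12\sum_{t\le t'}|y_t-a|^2\le\sum_{t\le t'}|y_t-z_t|^2+t'h(t')^2\le3h.$$

**Step 2: running Algorithm 2.** Suppose the second step of the algorithm is used, and let $t''$ be its last date. Then
$$1/t_0<h(t_0)\le h(t'')\le N/t''\le N/t_0.$$
Thus $t''<Nt_0\le N^2s$, so the horizon $N^2$ is sufficient. Also $s\le t_0$, so at least one block is complete on date $t_0$.

Let $z$ attain $h(t'')$, put $e=y-z$, and set $z_t=a$ for $t\le0$. Denote block averages by bars, with $\bar z_0=a$. The path $\bar z$ is the average of $s$ subsampled copies of $z$. Its trading cost is therefore at most that of $z$. By convexity,
$$s\sum_i|\bar e_i|^2\le\sum_t|e_t|^2\le2h.$$
So $\bar z$ costs at most $h(t'')\le h$ in the block problem.

Extend both $\bar z$ and the block targets to $N^2$ blocks by the last value of $\bar z$. This adds no cost for $\bar z$ and does not change the earlier positions of Algorithm 2. By (8),
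$$\sum_i\|\xi_i-\xi_{i-1}\|+\frac s2\sum_i|\bar y_i-\xi_i|^2\le\alpha h,\qquad\xi_0=a.\tag{A10}$$

On a date $t$ with $i=\lfloor t/s\rfloor$, the deviation is
$$y_t-\xi_i=e_t+(z_t-\bar z_i)-\bar e_i+(\bar y_i-\xi_i).$$
Each $i$ is used on at most $s$ dates. If $s=1$, the second term vanishes. Otherwise $s\le2t_0/N$, so $s\,h(t'')\le2$. Let $M_i$ be the trading cost of $z$ in block $i$, counted up to $t''$. By (9),
$$|z_t-\bar z_i|\le M_i+M_{i+1}\le h(t''),$$
and so $\sum_t|z_t-\bar z_i|^2\le2s\,h(t'')^2\le4h$.

The squared norm of a sum of four vectors is at most four times the sum of their squared norms. The tracking cost of these dates is therefore at most
$$2(2h+4h+2h+2\alpha h)=(16+4\alpha)h.$$
By (A10), following the positions $\xi_i$ and then returning to $a$ costs at most $2\alpha h$.

**Step 3: closing the epoch.** Moving from $a$ to the position held on date $\ell$ and back costs at most $2h$. The tracking cost on that date is at most $h$.

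Let $z_0,\dots,z_\ell$ be any path on a completed epoch, with trading cost $M$ and tracking cost $H$. The average of $y_t-z_t$ over the epoch has $|\cdot|$-norm at most $\sqrt{2H/\ell}$. By (9) and $N/\ell<h$, for every $0\le t\le\ell$,
$$\|a'-z_t\|\le M+\sqrt{2NH/\ell}\le M+H+\frac{N}{2\ell}\le M+H+\frac h2.\tag{A11}$$
Applying this to the path attaining $h$, with $t=0$, gives $\|a'-a\|\le3h/2$. The charges in Steps 1–3 add up to at most $(6\alpha+24)h$.

**Step 4: summing over epochs.** Let $h_i$ be the value of $h$ in epoch $i$. Let $S_i$ be the cost incurred in that epoch by the path attaining $\mathrm{OPT}$, so that $\sum_iS_i=\mathrm{OPT}$. Clearly $h_1\le S_1$.

By (A11), the anchor of epoch $i+1$ is within distance $S_i+h_i/2$ of that path's position at the end of epoch $i$. Moving from the anchor to that path and following it shows that
$$h_{i+1}\le S_{i+1}+S_i+h_i/2.$$
Summing gives $\sum_ih_i\le4\,\mathrm{OPT}$. The total cost is therefore at most $4(6\alpha+24)\,\mathrm{OPT}=24(\alpha+4)\,\mathrm{OPT}$. ∎
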